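# Exact Worst-Case Error and Minimax Optimality of Fisher Linear Semi-Discriminant Analysis Under Spectral Separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Given samples that are tied into same-class groups (class threads) but carry no labels, Fisher linear semi-discriminant analysis (FLsD) extracts a subspace meant to approximate that of Fisher linear discriminant analysis (FLD). Its existing guarantees are upper bounds in terms of the largest deviation δ of a thread mean from its class mean. This paper determines the worst-case error exactly for the ratio-trace criterion. We prescribe the Fisher eigenvalues and the eigenvalues of the within-thread scatter relative to the within-class scatter, both matrices being positive definite. We assume separation: the extreme ratio of the latter eigenvalues is below the relative eigengap at the extracted dimension. One explicit configuration then maximizes both the loss of normalized between-class scatter and every symmetric norm of the principal angles. An additive version refines the Davis–Kahan sin 2Θ theorem by giving each angle its own gap. When samples may be weighted and the number of classes is unrestricted, no label-free rule, randomized or not, has a smaller worst case than FLsD. This optimality fails when the Fisher spectrum is unrestricted. For whitened data, δ ≤ 1 and k extracted features, the minimax loss is then exactly δ²k/(k+1), while the worst-case loss of FLsD is δ².**

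***Index Terms*—Fisher linear discriminant analysis (FLD), majorization, minimax optimality, speaker diarization, subspace perturbation.**

## I. Introduction

GIVEN feature vectors with unknown classes, a discriminative subspace can still be sought if small groups of them are known to share a class. In speaker diarization such groups come for free, since a short stretch of speech usually has one speaker. Giannakopoulos and Petridis [1] call these groups *class threads*. They define Fisher linear semi-discriminant analysis (FLsD) as Fisher linear discriminant analysis (FLD) with threads in place of classes. Two questions follow: how much is lost by this substitution, and could another use of the threads lose less?

A first line of work treats groups sampled independently within their class. Bar-Hillel *et al.* [2] study the resulting estimate of the within-class scatter. More recently, Bansal *et al.* [3] showed that contrastive learning from pairs recovers the Fisher subspace of a Gaussian mixture with shared covariance. Real threads, however, drift away from their class mean. For deviations of norm at most $\delta$, the main theorems of [1] bound the change of each eigenvalue by $\delta^2$, or by $\delta^2/\lambda_{\min}(S_m)$ in the generalized problem, where $S_m$ is the total scatter. They bound the rotation of an eigenvector by $4\delta^2$ over its eigengap. No lower bounds are given.

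Matrix perturbation theory offers sharper tools. The $\sin2\Theta$ theorem of Davis and Kahan [4] can be combined with the spectral spread of Knyazev and Argentati [5] and the inequalities of Massey *et al.* [6], [7]. The result takes the whole spectrum of the perturbation into account, but charges every principal angle to the *smallest* gap. Relative bounds are due to Dümbgen [8] and Li [9]. Jirak and Wahl [10] and Reiss and Wahl [11] use many gaps, in upper bounds that do not identify the extremal value. Li *et al.* [12] find optimal attacks on the largest principal angle under an energy budget. To our knowledge, the exact worst case for two prescribed spectra has not been determined, nor has the best error achievable from threads.

The contributions of this paper are the following.

- **Exact additive bounds.** When the eigenvalue range of the perturbation is smaller than the eigengap, the smallest gap can be replaced by a growing sequence of *nested gaps*. The resulting bounds are attained for every such pair of spectra (Theorem 1). They improve on the combination of [4], [6], [7] by a factor that can be unbounded.
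- **Exact relative bounds.** For the ratio-trace criterion, under a relative separation condition, the worst case is determined without requiring the thread deviations to be small (Theorem 2).
- **Minimax optimality.** Under separation, with weighted samples and an unrestricted number of classes, FLsD is exactly minimax among all rules that see the samples and the threads (Theorem 3).
- **The minimax loss without separation.** If only the size of the perturbation is bounded, the minimax loss again has a closed form, and a randomized rule strictly outperforms FLsD (Theorem 4).

Section II gives the background and proves these results. Section III interprets them for speaker threads, and Section IV evaluates them on two examples. Section V discusses their limits. Two lemmas are proved in the Appendix.

## II. Fisher Linear Semi-Discriminant Analysis

Throughout, $n$ is the dimension of the feature space, $k$ is the extracted dimension, $1\le k<n$, and $p=\min(k,n-k)$. All projectors are orthogonal, and $Q^\perp=I-Q$.

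### A. Background on FLD and FLsD

A *data set* is a finite set of samples with positive weights summing to one, partitioned into threads. A map $h$ sends each thread to its class. All averages $\mathcal E$ use the weights. Let $S_m\succ0$, $S_w$, $S_b$ be the total, within-class and between-class scatter matrices, and let $S_w^h$, $S_b^h$ be the within-thread and between-thread ones. If $\mathbf d_v$ is the difference between the mean of class $h(v)$ and the mean of thread $v$, the law of total covariance gives

$$S_m=S_w+S_b=S_w^h+S_b^h,\qquad S_w^h=S_w-S_h,\qquad S_h=\mathcal E_v[\mathbf d_v\mathbf d_v^\top].$$

(Lemma 1 of [1] prints the opposite sign for $S_h$.) The ratio-trace and trace-ratio criteria of an $n\times k$ matrix $A$ are

$$r_1=\operatorname{tr}\big[(A^\top S_1A)^{-1}A^\top S_2A\big],\qquad r_2=\frac{\operatorname{tr}(A^\top S_2A)}{\operatorname{tr}(A^\top S_1A)},$$

with $A^\top A=I$ for $r_2$. Unless stated otherwise, $S_1=S_m$ and $S_2=S_b$. FLsD maximizes the same criteria with the thread matrices.

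For $r_1$ it is convenient to whiten. Put

$$W=S_m^{-1/2}S_wS_m^{-1/2},\qquad V=S_m^{-1/2}S_w^hS_m^{-1/2},\qquad H=W-V,$$

so that $0\preceq V\preceq W\preceq I$. If $Q$ projects onto the range of $S_m^{1/2}A$, then $r_1=k-\operatorname{tr}(QW)$. A *lower projector* of a symmetric matrix is a projector onto an invariant subspace belonging to its $k$ smallest eigenvalues. Thus FLD returns a lower projector of $W$, and FLsD returns one of $V$. Angles for $r_1$ are measured in these whitened coordinates.

For nonnegative vectors, padded with zeros when necessary, $x\prec_w y$ means that for every $j$ the sum of the $j$ largest entries of $x$ is at most that of $y$. It implies $\Phi(x)\le\Phi(y)$ for every *symmetric norm* $\Phi$, that is, every norm invariant under permutations and sign changes. Operations on vectors are entrywise, and $s(X)$ lists the singular values of $X$ in nonincreasing order. We use the following standard facts [13, Chs. II–IV].

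- **(M1)** $s(XY)\prec_w s(X)s(Y)$ and $s(X+Y)\prec_w s(X)+s(Y)$. The latter extends to absolutely convergent series and integrals.
- **(M2)** For nonincreasing vectors, $x\prec_w y$ and $x'\prec_w y'$ imply $xx'\prec_w yy'$.
- **(M3)** If $f$ is convex and nondecreasing with $f(0)=0$, then $x\prec_w y$ implies $f(x)\prec_w f(y)$.

### B. Definition of the Error Measures

Let $G$ be symmetric, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and lower projector $P$. For a projector $Q$ of rank $k$, let $\alpha=(\alpha_1\ge\dots\ge\alpha_p)$ be the $p$ largest principal angles between the ranges of $P$ and $Q$; any others vanish. Let $\mu_1\le\dots\le\mu_k$ be the eigenvalues of the compression of $G$ to the range of $Q$. The *loss* of $Q$ is

$$L=\operatorname{tr}G(Q-P)=\sum_{i\le k}(\mu_i-\lambda_i).$$

Each term is nonnegative by interlacing. For $G=W$, the loss is the amount by which the true criterion $r_1$ falls short of its FLD optimum.

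*Definition 1 (Nested Gaps):* For $i\le p$, let

$$a_i=\lambda_{k+1-i},\qquad b_i=\lambda_{k+i},\qquad g_i=b_i-a_i.$$

Given numbers $0\le\sigma_i<g_i$, define

$$\alpha_i^*=\frac12\arcsin\frac{\sigma_i}{g_i},\qquad \ell_i=\frac{g_i-\sqrt{g_i^2-\sigma_i^2}}2=g_i\sin^2\alpha_i^*=\frac{\sigma_i}2\tan\alpha_i^*.\tag{1}$$

In words, the eigenvalues are paired outwards from the cut at $k$. The vector $a$ is nonincreasing, while $b$ and $g$ are nondecreasing. The usual eigengap is $g_1$.

*Definition 2 (Spread [5]):* A Hermitian matrix $E$ with eigenvalues $e_1\ge\dots\ge e_n$ has spread $\operatorname{spr}(E)=(e_i-e_{n+1-i})_{i\le p}$.

The next inequality is due to Massey *et al.* [6].

*Lemma 1:* For Hermitian $E$ and a projector $\Pi$ of rank $k$, $\;2s(\Pi E\Pi^\perp)\prec_w\operatorname{spr}(E)$.

*Proof:* Let $u_i\in\operatorname{ran}\Pi$ and $v_i\in\operatorname{ran}\Pi^\perp$ be singular vectors for the singular values $s_i$. The vectors $z_i^\pm=(u_i\pm v_i)/\sqrt2$ are orthonormal, and $(z_i^+)^*Ez_i^+-(z_i^-)^*Ez_i^-=2s_i$. Sum over $i\le j$ and apply Ky Fan's maximum and minimum principles. ∎

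In the proofs below, blocks refer to an eigenbasis of $G$:

$$G=\begin{pmatrix}G_1&0\\0&G_2\end{pmatrix},\qquad Q=\begin{pmatrix}Q_{11}&X\\X^\top&Q_{22}\end{pmatrix},$$

where $G_1$ carries $\lambda_1,\dots,\lambda_k$. Since $XX^\top=Q_{11}-Q_{11}^2$, the singular values of $X$ are the numbers $\frac12\sin2\alpha_i$, in some order.

The extremal examples use the *rotated basis*. If $z_i,z_i'$ are the basis eigenvectors for $a_i,b_i$, replace them by

$$q_i=z_i\cos\alpha_i^*+z_i'\sin\alpha_i^*,\qquad q_i'=-z_i\sin\alpha_i^*+z_i'\cos\alpha_i^*,$$

and keep the $n-2p$ unpaired eigenvectors. In the basis $(q_i,q_i')$ of the $i$th plane, $G$ has the matrix

$$\begin{pmatrix}a_i+\ell_i&\sigma_i/2\\ \sigma_i/2&b_i-\ell_i\end{pmatrix},\qquad a_i+\ell_i<b_i-\ell_i.\tag{2}$$

Let $Q^*$ project onto the span of the $q_i$ and the unpaired eigenvectors in $\operatorname{ran}P$. Its angles are the $\alpha_i^*$, and its loss is $\sum_i\ell_i$.

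### C. Optimality of FLsD With Respect to FLD

We begin with additive perturbations. This covers $G=W$ with $E=H$. It also covers the matrices $G=S_w-\theta S_m$ of [1, Theorems 1 and 3], with $E=S_h$.

*Theorem 1:* Let $G,E$ be symmetric. Let $\sigma\in\mathbb R^p$ be nonnegative and nonincreasing, with $\operatorname{spr}(E)\prec_w\sigma$ and $\sigma_1<g_1$. Then the lower projector $Q$ of $G-E$ is unique, $\alpha_1<\pi/4$, and

$$\sin2\alpha\prec_w\frac\sigma g,\qquad \alpha\prec_w\alpha^*,\qquad(\mu_i-\lambda_i)_{i\le k}\prec_w\ell.\tag{3}$$

In particular, $L\le\sum_i\ell_i$. Conversely, for every $G$ and every list $e_1\ge\dots\ge e_n$ whose spread $\sigma$ has $\sigma_1<g_1$, some $E$ with these eigenvalues gives equality in all the partial sums of (3).

*Proof:* By Weyl's inequalities, the gap of $G-E$ at position $k$ is at least $g_1-\sigma_1>0$, so $Q$ is unique. Since $Q$ commutes with $G-E$,

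$$K:=QG-GQ=QEQ^\perp-Q^\perp EQ.$$

The Hermitian matrix $\mathrm iK$ has eigenvalues $\pm s_i(QEQ^\perp)$ and zeros. We apply Lemma 1 twice, first to $\mathrm iK$ and $P$, then to $E$ and $Q$. The upper right block $Y=XG_2-G_1X$ of $K$ therefore satisfies

$$2s(Y)\prec_w\operatorname{spr}(\mathrm iK)=2s(QEQ^\perp)\prec_w\sigma.\tag{4}$$

Entry by entry, one checks that $X=\int_0^\infty e^{tG_1}Ye^{-tG_2}\,dt$. We apply (M1) under the integral, as in summation bounds for Lyapunov equations [14]. The $i$th singular values of the two exponentials are $e^{ta_i}$ and $e^{-tb_i}$. Hence

$$2s(X)\prec_w\int_0^\infty e^{-tg}\,2s(Y)\,dt=\frac{2s(Y)}g\prec_w\frac\sigma g,$$

where the last step uses (4) and (M2). This is the first claim of (3).

The same argument applies to $tE$ for $0\le t\le1$. The gap stays open, so the largest angle $\alpha_1(t)$ is continuous (cf. [15]). It starts at zero and satisfies $\sin2\alpha_1(t)\le\sigma_1/g_1<1$, so it never reaches $\pi/4$. The second claim now follows from (M3) with $f=\frac12\arcsin$.

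For the third claim we use [7, Corollary 3.4]. It implies that, if $P$ commutes with $G$ and $\alpha_1<\pi/2$, then

$$(|\mu_i-\lambda_i|)_{i\le k}\prec_w s(Q^\perp GQ)\tan\alpha.$$

Here $Q^\perp GQ=Q^\perp EQ$. By (4), (M2) and (M3), the right side is weakly majorized by $(\sigma/2)\tan\alpha^*=\ell$. This formula also shows that $\ell$ is nonincreasing.

For the converse, define $E$ in the rotated basis. On the $i$th plane, give it both diagonal entries $(e_i+e_{n+1-i})/2$ and off-diagonal entries $\sigma_i/2$. Its eigenvalues there are $e_i$ and $e_{n+1-i}$. Place the remaining $e_j$ on the unpaired eigenvectors.

By (2), $G-E$ is diagonal, with its smaller entry in each plane at $q_i$. Weyl's inequalities, applied in each block, show that its entries on $\operatorname{ran}Q^*$ are at most $a_1-e_n$. All other entries are at least $b_1-e_1>a_1-e_n$. Thus $Q=Q^*$. The compression of $G$ has each $a_i$ replaced by $a_i+\ell_i$. This preserves the order of the eigenvalues, so equality holds throughout (3). ∎

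The results of [4], [6], [7] give (3) with every $g_i$ replaced by $g_1$. Under the hypothesis of [1], Theorem 1 reads as follows.

*Corollary 1:* Let $\|\mathbf d_v\|_2\le\delta$ for all threads.

a) Take either $(G,E,\varepsilon)=(S_w-\theta S_m,S_h,\delta^2)$ with $\theta$ fixed, or $(G,E,\varepsilon)=(W,H,\delta^2/\lambda_{\min}(S_m))$. If $\varepsilon<g_1$, then

$$\sum_i\alpha_i\le\frac12\arcsin\frac\varepsilon{g_1},\qquad L\le\frac{g_1-\sqrt{g_1^2-\varepsilon^2}}2\le\frac{\varepsilon^2}{2g_1}.$$

b) Let $\theta$ be the minimum of $\operatorname{tr}(QS_w)/\operatorname{tr}(QS_m)$ over projectors of rank $k$, and let $G=S_w-\theta S_m$. Let $\omega$ be the sum of the $k$ smallest eigenvalues of $S_m$, and put

$$\sigma=(\delta^2,0,\dots,0)+(\delta^2/\omega)\operatorname{spr}(S_m).$$

If $\sigma_1<g_1$, the FLD and FLsD subspaces for $r_2$ satisfy (3), and FLsD loses at most $\sum_i\ell_i/\omega$ in the true value of $r_2$.

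*Proof:* In a), $E\succeq0$ and $\operatorname{tr}E\le\varepsilon$, so $\operatorname{spr}(E)\prec_w(\varepsilon,0,\dots,0)$.

In b), let $\theta^h$ be the corresponding minimum for $S_w^h$. For every $Q$, the class ratio exceeds the thread ratio by an amount in $[0,\delta^2/\omega]$. Hence $0\le\theta-\theta^h\le\delta^2/\omega$. The two minimizers are lower projectors of $G$ and of $S_w^h-\theta^hS_m=G-E$, where $E=S_h-(\theta-\theta^h)S_m$. By Ky Fan's principles, the partial sums of the spread are subadditive and unchanged by negation, so $\operatorname{spr}(E)\prec_w\sigma$. Finally, $\operatorname{tr}(PG)=0$, so the loss in $r_2$ is $L/\operatorname{tr}(QS_m)\le L/\omega$. ∎

For a fixed gap, the loss is thus of order $\delta^4$, although the eigenvalues compared in [1] may move by $\delta^2$. Part a) involves only one gap and could also be derived from [4], [6], [7]. What is new about it is the matching lower bound for all rules in Theorem 3.

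For $r_1$, the size of $S_h$ is not the decisive quantity. If $S_w^h$ is any positive multiple of $S_w$, then FLsD and FLD coincide. What matters is how unequal the eigenvalues of $S_w^{-1}S_w^h$, or equivalently of $W^{-1}V$, are.

*Definition 3 (Distortion Bound):* Let $W,V\succ0$, and let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $W^{-1}V$. A *distortion bound* is a nonincreasing vector $\kappa\in\mathbb R^p$ with $\kappa_i\ge\nu_i/\nu_{n+1-i}$. We write $\tau=\sqrt\kappa-1/\sqrt\kappa$.

*Lemma 2:* Let $Q$ be a projector of rank $k$ that commutes with $V$. Write $W=\begin{pmatrix}C&R\\R^\top&C'\end{pmatrix}$ in an orthonormal basis adapted to $Q$, and let $\rho=s(C^{-1/2}RC'^{-1/2})$. Then $\rho_1\le(\kappa_1-1)/(\kappa_1+1)$, and the matrix

$$K=W^{-1/2}(QW-WQ)W^{-1/2}$$

satisfies $\operatorname{spr}(\mathrm iK)\prec_w\tau$.

The proof is in the Appendix.

*Theorem 2:* Let $W,V\succ0$ and $G=W$. Let $\kappa$ be a distortion bound with $\kappa_1<\lambda_{k+1}/\lambda_k$, and define $\alpha^*,\ell$ by (1) with

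$$\sigma_i=(\kappa_i-1)\sqrt{\frac{a_ib_i}{\kappa_i}}.\tag{5}$$

Then the lower projector $Q$ of $V$ is unique, $\alpha_1<\pi/4$, and

$$\sin2\alpha\prec_w\frac\sigma g,\qquad\alpha\prec_w\alpha^*,\qquad L\le\sum_{i\le p}\ell_i.\tag{6}$$

Conversely, take any $W\succ0$ and any list $\nu_1\ge\dots\ge\nu_n>0$ with $\nu_1/\nu_n<\lambda_{k+1}/\lambda_k$, and let $\kappa_i=\nu_i/\nu_{n+1-i}$. Some $V$ for which $W^{-1}V$ has these eigenvalues gives equality throughout (6).

*Proof:* Put

$$x=\frac{\sigma}{2g}=\frac{\tau/2}{\sqrt{b/a}-\sqrt{a/b}}.$$

This vector is nonincreasing, and $x_1<1/2$. Since $\nu_nW\preceq V\preceq\nu_1W$, the $k$th eigenvalue of $V$ is at most $\nu_1a_1$, and the next is at least $\nu_nb_1>\nu_1a_1$. So $Q$ is unique.

*Step 1) Angles.* Let $W_1,W_2$ be the diagonal blocks of $W$ in its eigenbasis, and let $Y$ be the upper right block of the matrix $K$ of Lemma 2. By Lemmas 1 and 2,

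$$XW_2-W_1X=W_1^{1/2}YW_2^{1/2},\qquad 2s(Y)\prec_w\tau.\tag{7}$$

Solving entry by entry with a geometric series gives

$$X=\sum_{j\ge0}W_1^{j+1/2}\,Y\,W_2^{-j-1/2}.$$

Multiply by $W_1^u$ on the left and $W_2^v$ on the right, where $u,v\in\{0,\frac12\}$. Every power of $W_1$ remains nonnegative, and every power of $W_2$ remains nonpositive. Therefore (M1) and (M2) yield

$$s(W_1^uXW_2^v)\prec_w\sum_{j\ge0}a^{j+1/2+u}\,\frac\tau2\,b^{-j-1/2+v}=a^ub^vx.\tag{8}$$

The vector $a^ub^vx$ is nonincreasing, because each term of the series is. The case $u=v=0$ is the first claim of (6).

The vector $\kappa$ is also a distortion bound for $(1-t)W+tV$, for every $0\le t\le1$. The continuity argument of Theorem 1 thus gives $\alpha_1<\pi/4$, and (M3) gives $\alpha\prec_w\alpha^*$.

*Step 2) Loss.* The range of $Q$ is a graph $\{(y,Z^\top y)\}$ with $s(Z)=\tan\alpha$. Consequently,

$$X=(I+ZZ^\top)^{-1}Z,\qquad I-Q_{11}=XZ^\top,\qquad Q_{22}=Z^\top X.$$

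Together with (7), these identities give

$$L=\operatorname{tr}Z^\top(XW_2-W_1X)=\operatorname{tr}\big[(W_1^{1/2}ZW_2^{1/2})^\top Y\big].\tag{9}$$

Let $c_j>0$ be the Catalan numbers. Their generating function shows that $\tan\varphi=\sum_{j\ge0}c_j(\frac12\sin2\varphi)^{2j+1}$ for $0\le\varphi<\pi/4$. Since $X$ and $Z$ share their singular vectors,

$$W_1^{1/2}ZW_2^{1/2}=\sum_{j\ge0}c_j\,W_1^{1/2}(XX^\top)^jXW_2^{1/2}.$$

For $j=0$, apply (8) with $u=v=\frac12$. For $j\ge1$, the matrix is a product of $W_1^{1/2}X$, then $2j-1$ factors equal to $X^\top$ or $X$, then $XW_2^{1/2}$. Apply (8) to each factor. By (M1) and (M2),

$$s(W_1^{1/2}ZW_2^{1/2})\prec_w\sum_{j\ge0}c_j\sqrt{ab}\,x^{2j+1}=\sqrt{ab}\,\tan\alpha^*,$$

and the right side is nonincreasing. A trace is at most the sum of the singular values. So (7), (9), (M1) and (M2) give

$$L\le\sum_i\frac{\tau_i}2\sqrt{a_ib_i}\,\tan\alpha_i^*=\sum_i\ell_i.$$

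This also shows that $\ell$ is nonincreasing.

*Step 3) Equality.* Taking the determinant in (2) gives

$$(a_i+\ell_i)(b_i-\ell_i)=a_ib_i+\frac{\sigma_i^2}4=a_ib_i\frac{(\kappa_i+1)^2}{4\kappa_i}.\tag{10}$$

The correlation coefficient of the matrix (2) is therefore $\bar\rho_i=(\kappa_i-1)/(\kappa_i+1)$. In the rotated basis of the $i$th plane, put

$$V=\frac{2\nu_i}{\kappa_i+1}\operatorname{diag}(a_i+\ell_i,\;b_i-\ell_i).$$

The eigenvalues of $W^{-1}V$ on this plane are $2\nu_i/[(\kappa_i+1)(1\mp\bar\rho_i)]$, that is, $\nu_i$ and $\nu_{n+1-i}$. On each unpaired eigenvector, let $V$ equal $W$ times one of the unused $\nu_j$.

Weyl's monotonicity, applied in each block, shows that the entries of the diagonal matrix $V$ are at most $\nu_1a_1$ on $\operatorname{ran}Q^*$ and at least $\nu_nb_1$ elsewhere. Hence $Q=Q^*$. ∎

Neither separation condition can be relaxed. Suppose that $g_1>0$ but $e_1-e_n\ge g_1$, or $\nu_1/\nu_n\ge b_1/a_1$. A perturbation that is diagonal in the eigenbasis can then tie or exchange the eigenvalues $a_1$ and $b_1$. Some optimal subspace then has $\alpha_1=\pi/2$.

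The algorithm of [1] uses $r_1$ with $S_m$ in the numerator and the within scatter in the denominator. This selects the same subspace but values it differently. Its worst case can also be found.

*Corollary 2:* In Theorem 2, let $2k\le n$ and let all $\kappa_i$ equal a number $\kappa$ with $\nu_1/\nu_n\le\kappa<\lambda_{k+1}/\lambda_k$. Then the FLsD matrix $A$ satisfies

$$\operatorname{tr}\big[(A^\top S_wA)^{-1}A^\top S_mA\big]\ge\sum_{i\le k}\frac1{a_i+\ell_i},$$

whereas FLD achieves $\sum_i1/a_i$. For every $W$ and every such $\kappa$, some $V$ gives equality.

*Proof:* In the notation of Lemma 2, the left side is $\operatorname{tr}C^{-1}$. The corresponding block of $W^{-1}$ is $(C-RC'^{-1}R^\top)^{-1}\preceq(1-\rho_1^2)^{-1}C^{-1}$. Hence

$$\operatorname{tr}C^{-1}\ge\frac{4\kappa}{(\kappa+1)^2}\operatorname{tr}(QW^{-1}).$$

Now apply Theorem 2 to $(W^{-1},V^{-1})$ with $n-k$ in place of $k$. The distortion bound is unchanged, and the lower projectors are $P^\perp$ and $Q^\perp$. The pairs $(a_i,b_i)$ become $(1/b_i,1/a_i)$, and $\ell_i$ becomes $\ell_i/(a_ib_i)$. Thus $\operatorname{tr}(QW^{-1})\ge\sum_i(b_i-\ell_i)/(a_ib_i)$, and (10) gives the bound. Equality holds for $Q=Q^*$. ∎

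### D. Optimality of FLsD Among All Rules

A *rule* sees the weighted samples and their threads, but not $h$. It returns a possibly random projector of rank $k$ in whitened coordinates. It may use any feature of the data, and it may know the parameters of the family of problems under consideration. From now on $G=W$, and the number of classes is unrestricted.

Lower bounds for such rules require one data set that admits two different class maps.

*Lemma 3:* Let $0\preceq V\preceq W_\pm\preceq I$, where $I-W_+$ and $I-W_-$ both have rank $r\ge1$. There is a data set with $S_m=I$ and $S_w^h=V$ that admits two maps $h_\pm$, each onto $2^r$ classes, with within-class scatter matrices $W_\pm$.

The proof is in the Appendix.

*Theorem 3:* Prescribe the eigenvalues $0<\lambda_1\le\dots\le\lambda_n\le1$ of $W$. Consider all data sets and class maps with these eigenvalues that satisfy one fixed condition from the following list.

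a) $W^{-1}V$ has prescribed eigenvalues $1\ge\nu_1\ge\dots\ge\nu_n>0$, with $\nu_1/\nu_n<\lambda_{k+1}/\lambda_k$. Define $\sigma$ by (5) with $\kappa_i=\nu_i/\nu_{n+1-i}$.

b) $H$ has prescribed eigenvalues $e_1\ge\dots\ge e_n\ge0$, with $e_1\le\lambda_1$ and $e_1-e_n<g_1$. Let $\sigma=\operatorname{spr}(H)$.

c) $S_m=I$ and $\|\mathbf d_v\|_2\le\delta$ for all $v$, with $\delta^2<g_1$ and $\delta^2\le\min(\lambda_1,1-\lambda_n)$. Let $\sigma=(\delta^2,0,\dots,0)$.

Then, for every symmetric norm $\Phi$,

$$\inf_{\text{rules}}\ \sup\ \mathbb E\,L=\sum_{i\le p}\ell_i,\qquad\inf_{\text{rules}}\ \sup\ \mathbb E\,\Phi(\alpha)=\Phi(\alpha^*),$$

where the suprema run over the family. FLsD with the criterion $r_1$ attains both infima.

*Proof:* The upper bounds are Theorem 2, Theorem 1 and Corollary 1a), respectively.

For the lower bounds, let $(W_+,V)$ be the extremal pair of Theorem 2 in case a), and that of Theorem 1 in cases b) and c). In case c), use the list $e=(\delta^2,0,\dots,0)$. The hypotheses ensure that $0\preceq V\preceq W_+\preceq I$. Let $J=2Q^*-I$ and $W_-=JW_+J$. Since $JVJ=V$, the pair $(W_-,V)$ has the same prescribed spectra. In cases a) and b), Lemma 3 realizes both pairs on one data set.

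In case c), write $W_\pm-V=\delta^2u_\pm u_\pm^\top$ with unit vectors $u_\pm$. Take the samples

$$\mathbf x=(I-W_+-\delta^2u_-u_-^\top)^{1/2}\xi+\delta\zeta_+u_++\delta\zeta_-u_-+V^{1/2}\eta,$$

where $\zeta_\pm$ and the coordinates of $\xi,\eta$ are independent uniform signs. The first square root exists because $\delta^2\le1-\lambda_n$. The threads are indexed by $(\xi,\zeta_+,\zeta_-)$, and $h_\pm$ forgets $\zeta_\pm$. Then $S_m=I$, the within-class scatters are $W_\pm$, and all deviations have norm $\delta$.

In every case, the output $Q$ of a rule has the same distribution under $h_+$ and $h_-$. The average of its two losses is $\operatorname{tr}(Q\bar W)-\sum_{i\le k}\lambda_i$, where $\bar W=(W_++W_-)/2$. In the rotated basis, $\bar W$ is the diagonal part of $W_+$. Since $\ell$ is nonincreasing, its entries are at most $a_1+\ell_1$ on $\operatorname{ran}Q^*$ and at least $b_1-\ell_1>a_1+\ell_1$ elsewhere. So the average loss is minimized by $Q^*$, where it equals $\sum_i\ell_i$.

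The lower projectors $P_\pm$ of $W_\pm$ are mirror images in $\operatorname{ran}Q^*$. Their principal angles are therefore $2\alpha_i^*<\pi/2$. The triangle inequality of Qiu *et al.* [16] states that, for three subspaces of equal dimension, the ordered principal angles satisfy

$$\alpha(P_+,P_-)\prec_w\alpha(P_+,Q)+\alpha(Q,P_-).$$

Hence the average of $\Phi(\alpha(P_\pm,Q))$ is at least $\Phi(\alpha^*)$. Taking expectations over $Q$ completes the proof. ∎

Over these families, then, the errors in (3) and (6) are the unavoidable cost of the missing labels. Higher moments, clustering of the threads and knowledge of the spectra cannot reduce them in the worst case.

### E. Optimality Without Separation

If nothing is assumed about the Fisher spectrum, FLsD is no longer optimal. The rule below draws a random projector with a chosen mean, a device used in online PCA by Warmuth and Kuzmin [17].

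*Theorem 4:* Fix $0<\varepsilon\le1$ and an integer $1\le m\le n-k$. Over all data sets and class maps with $H\preceq\varepsilon I$ and $\operatorname{tr}H\le m\varepsilon$,

$$\inf_{\text{rules}}\ \sup\ \mathbb E\,L=\varepsilon\,\frac{km}{k+m},$$

whereas the supremum of the loss of FLsD is $\varepsilon\min(k,m)$. Both values, with $m=1$ and $\varepsilon=\delta^2$, also hold for the family defined by $S_m=I$ and $\|\mathbf d_v\|_2\le\delta\le1$.

*Proof: Step 1) The rule.* Let $\mathcal K$ be the convex hull of the projectors of rank $k$. Choose $\bar Q\in\mathcal K$ to minimize

$$f(\bar Q)=\max_{\Pi,P}\ \operatorname{tr}\big[(V+\varepsilon\Pi)(\bar Q-P)\big],$$

where $\Pi$ ranges over projectors of rank at most $m$, and $P$ over projectors of rank $k$. Return a random projector of rank $k$ with mean $\bar Q$. Every admissible $H$ is a convex combination of matrices $\varepsilon\Pi$, so the expected loss is at most $\min_{\mathcal K}f$.

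By the minimax theorem and Carathéodory's theorem, there is a finitely supported distribution of $(\Pi,P)$ such that

$$\min_{\mathcal K}f=\min_{\bar Q\in\mathcal K}\mathbb E\operatorname{tr}\big[(V+\varepsilon\Pi)(\bar Q-P)\big].$$

Substituting $\bar Q=\mathbb EP$ cancels the term in $V$. With $D=\mathbb EP^\perp$, we obtain

$$\min_{\mathcal K}f\le\varepsilon\,\mathbb E\operatorname{tr}\Pi(P^\perp-D).\tag{11}$$

*Step 2) Bounding (11).* For each outcome, choose an $n\times m$ matrix $U$ with orthonormal columns such that $\operatorname{ran}(P^\perp\Pi)\subseteq\operatorname{ran}U\subseteq\operatorname{ran}P^\perp$. Then $P^\perp\Pi=UU^\top\Pi$ and $\operatorname{ran}U\subseteq\operatorname{ran}D$.

Put $\Lambda=U^\top D^\dagger U$, where $\dagger$ denotes the pseudoinverse. Since $D\preceq I$, we have $\Lambda\succeq I$. The matrix $(D^\dagger)^{1/2}U\Lambda^{-1}U^\top(D^\dagger)^{1/2}$ is a projector, so $U\Lambda^{-1}U^\top\preceq D$. Therefore

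$$\operatorname{tr}\Pi(P^\perp-D)\le\operatorname{tr}\Pi U(I-\Lambda^{-1})U^\top\le m-\operatorname{tr}\Lambda^{-1}\le m-\frac{m^2}{\operatorname{tr}\Lambda}.$$

Let $\Pi_D$ project onto $\operatorname{ran}D$. Since $D^\dagger-\Pi_D\succeq0$ and $\mathbb E\,UU^\top\preceq D$,

$$\mathbb E\operatorname{tr}\Lambda-m\le\operatorname{tr}\big[(D^\dagger-\Pi_D)D\big]=\operatorname{rank}D-(n-k)\le k.$$

Jensen's inequality now bounds (11) by $\varepsilon\,(m-m^2/(k+m))=\varepsilon km/(k+m)$.

*Step 3) Lower bound.* Let $N=\{1,\dots,k+m\}$, and write $\Pi_S$ for the projector onto a set $S$ of coordinates. Take

$$\mathbf x=\sqrt\varepsilon\,\Pi_N\zeta+(I-\varepsilon\Pi_N)^{1/2}\eta$$

with independent uniform sign vectors $\zeta,\eta$, and index the threads by $\Pi_N\zeta$. For each $m$-subset $S$ of $N$, let $h_S$ forget the signs in $S$. Then $S_m=I$, $H=\varepsilon\Pi_S$ and $W=I-\varepsilon\Pi_{N\setminus S}$. The loss of $Q$ is $\varepsilon(k-\operatorname{tr}Q\Pi_{N\setminus S})$. Its average over $S$ is

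$$\varepsilon\Big(k-\frac k{k+m}\operatorname{tr}Q\Pi_N\Big)\ge\varepsilon\,\frac{km}{k+m}.$$

*Step 4) The loss of FLsD.* For FLsD, $\operatorname{tr}V(Q-P)\le0$, so $L\le\operatorname{tr}HQ\le\varepsilon\min(k,m)$.

Conversely, choose sets $S,T$ of $m$ and $k$ coordinates that overlap in $\min(k,m)$ places. For $0<t<\varepsilon$, put $H=(\varepsilon-t)\Pi_S$ and $V=(1-\varepsilon+t)I-t\Pi_T$. These matrices are realized by

$$\mathbf x=(I-V-H)^{1/2}\xi+H^{1/2}\zeta+V^{1/2}\eta,$$

with independent uniform sign vectors, classes $\xi$ and threads $(\xi,\zeta)$. FLsD returns $\Pi_T$. Comparing with $k$ coordinates outside $S$ shows that its loss is at least $(\varepsilon-t)\min(k,m)-tk$. Let $t\to0$.

When $m=1$, the examples of Steps 3 and 4 have $S_m=I$ and $\|\mathbf d_v\|_2\le\sqrt\varepsilon$. These two conditions imply $\operatorname{tr}H\le\varepsilon$, so the upper bounds apply as well. This proves the last assertion. ∎

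## III. Consequences for Speaker Diarization

The relative bound separates two sources of deviation that $\delta$ merges. Suppose that the $t$th feature vector of a speaker thread is

$$\mathbf x_t=\mathbf m_c+\mathbf o+\mathbf z_t,\qquad t=1,\dots,T.$$

Here $\mathbf m_c$ is the speaker mean, $\mathbf o$ is a centered offset shared by the thread, with covariance $\Delta$, and $(\mathbf z_t)$ is centered noise. The speaker, the offset and the noise are independent. To allow for overlapping analysis windows, let $\operatorname{Cov}(\mathbf z_s,\mathbf z_t)=\gamma_{st}\Sigma$, with $\Sigma\succ0$ and $\gamma_{tt}=1$. Assume that the average $\bar\gamma$ of all the $\gamma_{st}$ is less than one. The population scatter matrices are

$$S_w=\Sigma+\Delta,\qquad S_w^h=(1-\bar\gamma)\Sigma,\qquad S_h=\Delta+\bar\gamma\Sigma.$$

Any valid $\delta$ must satisfy $\delta^2\ge\operatorname{tr}\Delta+\bar\gamma\operatorname{tr}\Sigma$. This is large for short or strongly correlated threads, even when voices do not drift at all.

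By contrast, let $\beta_1\ge\dots\ge\beta_n$ be the eigenvalues of $\Sigma^{-1}\Delta$. Then

$$\kappa_i=\frac{1+\beta_i}{1+\beta_{n+1-i}}$$

is a distortion bound, and Theorem 2 applies whenever $\kappa_1<\lambda_{k+1}/\lambda_k$. At the population level of this model, neither the thread length nor the temporal correlation enters the guarantee. Only the unevenness of the drift relative to the noise does.

## IV. Numerical Examples

The figures below are evaluations of the formulas, not experiments on speech.

### A. Effect of the Nested Gaps

Let the eigenvalues of $G$ be equally spaced, so that $g_i=(2i-1)g_1$, and let $\sigma_i=g_1/2$ for all $i$. Table I compares Theorem 1 with the single-gap bounds.

TABLE I. Single-Gap Bounds and Exact Worst-Case Values

| Quantity | From [4], [6], [7] | Exact (Theorem 1) |
|---|---|---|
| $\sum_i\alpha_i$ for $p=4$ | $60^\circ$ | $24.7^\circ$ |
| $L/g_1$ for $p=4$ | $0.268$ | $0.109$ |
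| Growth of both with $p$ | order $p$ | order $\log p$ |

### B. Effect of the Relative Formulation

Take $n=24$ and $k=4$, the dimensions used in [1]. Let $S_m=I$, and let $W$ have four eigenvalues $0.1$ and twenty eigenvalues $1$. Assume only that $\frac14S_w\preceq S_w^h\preceq\frac12S_w$.

Then $\delta^2\ge\operatorname{tr}S_h\ge10.2$, so the bounds of [1] give no information. Theorem 2 applies with $\kappa_i=2$. It shows that every principal angle is below $7.2^\circ$, and that FLsD loses less than $0.057$ of the optimal value $3.6$. For the criterion of Corollary 2, FLsD retains more than $35$ of the optimal value $40$.

## V. Discussion

Under separation, the worst case of FLsD has a simple structure. The Fisher directions are paired outwards from the cut, the strongest distortion acts on the closest pair, and each pair rotates in its own plane. Reflecting this configuration gives a second labeling of the same data, which is why no rule can do better in the families of Theorem 3. When the spectrum is unrestricted, randomization helps, and it halves the worst-case loss when $k=m$.

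Several questions remain open. The exact worst case for a *fixed* spectrum that violates separation is not determined here. The trace-ratio bound of Corollary 1b) is not claimed to be sharp, and the cost of computing the rule of Theorem 4 has not been studied. Finally, the lower bounds may use a number of classes exponential in the rank of $S_b$. When the number of speakers is known to be small, clustering the threads may do better, and the minimax error under that restriction is a natural next question.

## Appendix

*Proof of Lemma 2:* The product inequality (12) below is a known bound on canonical correlations (see Drury [18]); we include a proof.

Choose canonical vectors $u_i\in\operatorname{ran}Q$ and $v_i\in\operatorname{ran}Q^\perp$ for $i\le p$. Each family is $W$-orthonormal, and $u_i^\top Wv_l$ equals $\rho_i$ if $i=l$ and zero otherwise. All $\rho_i<1$, since $W\succ0$. For $j\le p$, let $U_\pm$ have the columns $u_i\pm v_i$, $i\le j$. Since $V$ commutes with $Q$,

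$$U_+^\top VU_+=U_-^\top VU_-,\qquad U_\pm^\top WU_\pm=2\operatorname{diag}(1\pm\rho_i).$$

By interlacing, both ratios $\det(U_\pm^\top VU_\pm)/\det(U_\pm^\top WU_\pm)$ lie between $\prod_{i\le j}\nu_{n+1-i}$ and $\prod_{i\le j}\nu_i$. Dividing one ratio by the other gives

$$\prod_{i\le j}\frac{1+\rho_i}{1-\rho_i}\le\prod_{i\le j}\kappa_i.\tag{12}$$

The case $j=1$ is the bound on $\rho_1$. Taking logarithms and applying (M3) with $f(t)=2\sinh(t/2)$ gives $2\rho/\sqrt{1-\rho^2}\prec_w\tau$.

The eigenvalues of $\mathrm iK$ are those of the pencil $(\mathrm i(QW-WQ),W)$. In a full canonical basis, this pencil splits into $n-2p$ scalar blocks $(0,1)$ and the blocks

$$\left(\begin{pmatrix}0&\mathrm i\rho_i\\-\mathrm i\rho_i&0\end{pmatrix},\ \begin{pmatrix}1&\rho_i\\\rho_i&1\end{pmatrix}\right).$$

The latter have eigenvalues $\pm\rho_i/\sqrt{1-\rho_i^2}$. Hence $\operatorname{spr}(\mathrm iK)=2\rho/\sqrt{1-\rho^2}\prec_w\tau$. ∎

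*Proof of Lemma 3:* Let $M=I-V$, and write $I-W_\pm=F_\pm F_\pm^\top$ with $n\times r$ matrices $F_\pm$. Since $F_\pm F_\pm^\top\preceq M$, the matrices $T_\pm=(M^\dagger)^{1/2}F_\pm$ are contractions, and $F_\pm=M^{1/2}T_\pm$. After multiplying $F_\pm$ on the right by orthogonal matrices, we may assume that

$$T_+^\top T_-=\Gamma=\operatorname{diag}(t_1,\dots,t_r),\qquad0\le t_j\le1.$$

Let $(\xi_{+,j},\xi_{-,j})$, $j\le r$, be independent pairs of uniform signs with correlations $t_j$. The stacked vector $\xi=(\xi_+,\xi_-)$ has covariance

$$\Omega=\begin{pmatrix}I&\Gamma\\\Gamma&I\end{pmatrix}\succeq T^\top T,\qquad T=(T_+\ \ T_-).$$

It follows that $T\Omega^\dagger T^\top\preceq I$ and $T\Omega^\dagger\Omega=T$. With further independent uniform sign vectors $\zeta,\eta\in\{\pm1\}^n$, define

$$\mathbf m=M^{1/2}\big[T\Omega^\dagger\xi+(I-T\Omega^\dagger T^\top)^{1/2}\zeta\big],\qquad\mathbf x=\mathbf m+V^{1/2}\eta.$$

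The samples are the outcomes of positive probability, weighted by their probabilities. The threads are indexed by $(\xi,\zeta)$, and $h_\pm(\xi,\zeta)=\xi_\pm$.

The thread mean $\mathbf m$ has covariance $M$, so $S_w^h=V$ and $S_m=I$. Moreover, $\mathbb E[\mathbf x\xi^\top]=M^{1/2}T=(F_+\ \ F_-)$. Since $\mathbb E[\xi_\mp\mid\xi_\pm]=\Gamma\xi_\pm$, the class mean $\mathbb E[\mathbf x\mid\xi_\pm]$ is linear in $\xi_\pm$. As $\xi_\pm$ has identity covariance, this mean equals $F_\pm\xi_\pm$. The between-class scatter is therefore $F_\pm F_\pm^\top$, and the within-class scatter is $W_\pm$. ∎
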